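# THE EXACT CLUSTERING ERROR OF A SPECTRAL EMBEDDING WITHOUT ISOLATED EIGENVALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a mixture of two high dimensional Gaussians with covariances $I\pm\Delta$, in the phase where the Laplacian of the affine kernel has a Marchenko–Pastur spectrum and no isolated eigenvalue. We determine the smallest clustering error achievable from its $k$ leading eigenvectors. With $n$ samples, this error is $1/2$ up to $k=\sqrt{2n}/\beta$, for an explicit constant $\beta$. Beyond that point it is given by a scalar equation. A second spectral step, applied to the embedded points, attains the threshold.

***Index Terms*—** Spectral clustering, embedding dimension, Bayes error, random matrix theory, Gaussian mixture models

## 1. INTRODUCTION

Random matrix analyses of kernel spectral clustering locate the isolated eigenvalues of a graph Laplacian and measure the alignment of their eigenvectors with the classes [1–3]. Kusmenko and Couillet [1] work out the case of covariances $I\pm\Delta$ with $\operatorname{tr}\Delta=0$. They observe that the remaining eigenvalues follow a shifted Marchenko–Pastur law whatever $\Delta$ is, so that this part of the spectrum looks like noise. We ask whether its eigenvectors are noise too. If no eigenvalue is isolated, how well can one cluster from the $k$ leading eigenvectors?

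Earlier uses of covariance information change the kernel [4] or refine an embedding built from the means [5]. Chen and Li [6] construct ensembles that are detectable from their eigenvectors but not from their eigenvalues. None of these works gives the information content of a growing number of non-isolated eigenvectors. We compute it exactly.

Our scalar equation is the one obtained by Lelarge and Miolane [7] for isotropic mixtures. The new points are that the embedding behaves like such a mixture in dimension $k^2/2$, and the value of its signal strength. The proofs borrow resolvent products with traceless matrices from [8], the heuristic of rotation invariance in narrow spectral windows from [9], columnwise entropy estimates from [10], and the device of revealing a few labels from [11].

*Notation:* $\|\cdot\|$ is the spectral norm. $|\cdot|$ is the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. We write $a\lesssim b$ for $a=O(b)$, and w.h.p. for "with probability tending to one". Limits of random variables are in probability. $\Phi$ is the standard normal distribution function.

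## 2. SYSTEM MODEL

Let $n$ be even and let $y\in\{\pm1\}^n$ be uniform subject to $\sum_i y_i=0$. Given $y$, the samples $x_i\sim\mathcal N(y_i\mu,\,I_p+y_i\Delta)$ are independent.

**Assumption 1.** *As $n\to\infty$, $p/n\to c\in(0,\infty)$ and*
$$\operatorname{tr}\Delta=0,\quad \tfrac1p\operatorname{tr}\Delta^2\to\delta>0,\quad \limsup\|\Delta\|<1,\quad \limsup|\mu|^2<\sqrt c .$$

The last condition excludes an isolated leading eigenvalue. We take the centered inner product kernel of [1] with $f$ affine, $f(0)>0$ and $f'(0)\ne0$. All degrees are then equal, and the Laplacian of [1] is exactly
$$L'=\tfrac1pP[x_1,\dots,x_n]^T[x_1,\dots,x_n]P,\qquad P=I_n-\tfrac1n\mathbb 1\mathbb 1^T .$$

Let $V\in\mathbb R^{n\times k}$ hold its $k$ leading unit eigenvectors, with random signs. The rows $v_1,\dots,v_n$ of $V$ form the spectral embedding. Define
$$P_{\rm err}(k)=\inf_{\hat y}\ \mathbb E\,\tfrac12\big(1-\tfrac1n|\hat y^Ty|\big).$$
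The infimum runs over all estimators $\hat y\in\{\pm1\}^n$ that see $V$ and all the eigenvalues of $L'$. They may know $\mu$ and $\Delta$, and their running time is unrestricted.

## 3. MAIN RESULTS

Throughout, $k^2/(2n)\to\gamma\in(0,\infty)$. Put $\beta=F-1$, where
$$F=\sum_{t\ge0}\delta^t\Big(t+1+\frac t{\sqrt c}\Big)^2=\frac{(1+\delta)(1+\delta/c)+4\delta/\sqrt c}{(1-\delta)^3}.\tag{1}$$

For $\xi$ standard normal, let $\psi(q)=\mathbb E\tanh(q+\sqrt q\,\xi)$. This function also equals $\mathbb E\tanh^2(q+\sqrt q\,\xi)$, and it is concave with $\psi(0)=0$ and $\psi'(0)=1$ [12]. Hence the equation
$$\frac q{\psi(q)}+\beta q=\gamma\beta^2\tag{2}$$
has a unique positive solution $q_*$ if $\gamma\beta^2>1$, and none otherwise. In the latter case set $q_*=0$.

**Theorem 1.** *Under Assumption 1, $P_{\rm err}(k)\to\Phi(-\sqrt{q_*})$.*

Thus the embedding allows one to beat a random guess if and only if $\lim k/\sqrt n>\sqrt2/\beta$. The limit does not depend on $\mu$. By monotonicity, $P_{\rm err}(k)\to1/2$ for $k\ll\sqrt n$ and $P_{\rm err}(k)\to0$ for $k\gg\sqrt n$.

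Our optimal estimator is not efficient, but a simple method reaches the same threshold.

**Theorem 2.** *Let $\hat u$ be the leading unit eigenvector of*
$$K_{ij}=\langle v_i,v_j\rangle^2-\tfrac1k|v_i|^2|v_j|^2 .$$
*If $\gamma\beta^2>1$, then*
$$\frac{(\hat u^Ty)^2}{n}\to\alpha:=\frac{\gamma\beta^2-1}{\gamma\beta^2+\beta}.$$

To obtain labels, draw independent signs whose means are $\sqrt{n\alpha}\,\hat u_i/2$ truncated to $[-1,1]$. Truncation moves a number $x$ by at most $x^2$, so the error is at most $1/2-\alpha/8+o(1)$.

Both theorems rest on a description of the law of $V$. Let
$$B=V^T\operatorname{diag}(y)V,\qquad w=V^Ty/\sqrt n,$$
and let $Q$ be the uniform law on orthonormal $k$-frames of $\mathbb 1^\perp$.

**Theorem 3.** *(i) We have $|w|\to0$, $\|B\|\to0$, $\sum_aB_{aa}^2\to0$ and $|B|^2\to2\gamma F$.*

*(ii) The density $\mathsf p$ of $V$ with respect to $Q$, given $y$ and the eigenvalues, satisfies*
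$$\log \mathsf p(V)\le \tfrac{\gamma n}2(\beta-\log F)+o_P(n).$$

Since $w\to0$, the whole eigenspace has vanishing alignment with the classes. The signal lies in $B$, whose entries have $F$ times their mean square under $Q$. The bound in (ii) is the relative entropy of such a change of variance for $k^2/2$ independent Gaussians. It leaves no room for further structure that an estimator could use.

## 4. SPECIAL CASE

Take the covariances of the numerical example in [1], for which $c=1.2$ and $\delta=0.09$, and any $\mu$ allowed by Assumption 1. Then $\beta\approx0.99$ and the threshold is $k\approx1.43\sqrt n$, or 45 eigenvectors for $n=1000$. For $k=100$ the formulas give $\alpha\approx0.66$ and $P_{\rm err}\approx0.07$, even when the two means coincide. These figures are evaluations of the limits, not simulations.

## 5. PROOFS

### 5.1. Products of resolvents

Fix $y$ and rotate $\mathbb R^p$ so that $\Delta$ is diagonal. Put
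$$N=n-1,\quad n'=\tfrac n2-1,\quad d=\sqrt{pN},\quad r=\sqrt{p/N},\quad s_+=\sqrt r+1/\sqrt r .$$
Let $\Omega$ be an orthonormal basis of $\mathbb 1^\perp$ made of $n'$ vectors supported on each class, followed by $y/\sqrt n$. Then $Y:=\Omega^T\operatorname{diag}(y)\Omega=\operatorname{diag}(I_{n'},-I_{n'},0)$, and
$$X:=d^{-1/2}[x_1,\dots,x_n]\Omega=X^0+\bar X .$$
Here $X^0$ has independent centered Gaussian entries of variances $(1+\Delta_{aa}Y_{ii})/d$, while $\bar X=\sqrt{n/d}\,\mu e_N^T$ satisfies $\limsup\|\bar X\|<1$.

Until Section 5.4 we work in this basis. Thus $V$ consists of the leading right singular vectors of $X$, its last row is $w$, and $B=V^TYV$. The singular values are $s=(s_1\ge s_2\ge\cdots)$. The law of $X$ is invariant under $O(n')\times O(n')$ acting on the right.

The variances of $X^0$ sum to $r$ in each column and to $1/r$ in each row. Therefore [13, Theorem 1.6] gives
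$$\mathbb P\big(\|X^0\|>s_++\sqrt{2/d}\,(1+t)\big)\le2ne^{-t^2/2}.\tag{3}$$

Let $H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ and define $H^0$ likewise. Set $\langle R\rangle=d^{-1}\operatorname{tr}R$ and
$$\Pi_1=I_p\oplus0,\quad \Pi_2=0\oplus I_N,\quad A_1=\Delta\oplus0,\quad A_2=0\oplus Y .$$
Sums over $(D,D')$ run over $(\Pi_1,\Pi_2),(\Pi_2,\Pi_1),(A_1,A_2),(A_2,A_1)$. For deterministic $R$,
$$\mathbb E H^0RH^0=\mathcal S[R]+d^{-1}\sum DR^TD',\qquad \mathcal S[R]:=\sum D\langle D'R\rangle .$$
Note that $\mathcal S^2[\Pi_i]=\Pi_i$ and $\mathcal S^2[A_i]=\delta_nA_i$, where $\delta_n=\langle A_1^2\rangle\langle A_2^2\rangle\to\delta<1$.

Define $\omega(z)$ by $z^2=r+r^{-1}+\omega+\omega^{-1}$ and $|\omega|<1$. Put
$$m_1=-\frac{1+\omega/r}z,\qquad m_2=-\frac{1+r\omega}z,\qquad M=m_1\Pi_1+m_2\Pi_2 .$$
Then $m_1m_2=\omega$ and $-M^{-1}=z+\mathcal S[M]$.

We use points $z=s_++\eta\zeta$, with $\zeta\notin\mathbb R$ fixed and $n^{-1/3}\lesssim\eta\le n^{-1/4}$. At such points
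$$\omega=1-\sqrt{2s_+\eta\zeta}+O(\eta),\qquad 1-|\omega|\asymp\sqrt\eta.\tag{4}$$

For $G_i=(H^0-z_i)^{-1}$ and bounded deterministic diagonal matrices $C_i$, let $T_j=\langle G_1C_1\cdots G_jC_j\rangle$. Repeat each row and column index $h$ times, replace $d$ by $hd$, and let $h\to\infty$. By Wick's formula, expected traces converge to a trace $\tau$ [14]. On monomials, $\tau$ is the sum over noncrossing pairings of the letters $H^0$, each evaluated by successive replacements of $H^0CH^0$ by $\mathcal S[C]$. Let $\tau_j$ be the limit of $\mathbb ET_j$.

**Lemma 1.** *For fixed $j$ we have $\tau_1=\langle M_1C_1\rangle$ and*
$$\operatorname{Var}T_j\lesssim n^{-2}\eta^{-2j-1/2},\qquad |\mathbb ET_j-\tau_j|\lesssim (n\eta^j)^{-1}.$$
*The last bound gains a factor $\sqrt\eta$ if $C_j\in\{A_1,A_2\}$.*

*Proof.* Let $\varrho=\max_i\mathbb E|\langle\operatorname{Im}G_i\rangle|$. The identity $|G|^2=\operatorname{tr}\operatorname{Im}G/\operatorname{Im}z$, with the Cauchy–Schwarz and Poincaré inequalities, gives
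$$\mathbb E|T_j|\lesssim\varrho\eta^{1-j}\ \ (j\ge2),\qquad \operatorname{Var}T_j\lesssim\varrho n^{-2}\eta^{-2j-1}.\tag{5}$$
Insert $G_1=M_1-M_1(H^0+\mathcal S[M_1])G_1$ and integrate by parts. By (5), the transposed terms and the covariances between traces are $O(\varrho/(n\eta^j))$. Up to this error,
$$\begin{aligned}\mathbb ET_j={}&\mathbb E\langle M_1C_1G_2\cdots G_jC_j\rangle\\&+\sum_{(D,D')}\sum_{i=1}^j\mathbb E\langle(G_1C_1\cdots G_i-1_{i=1}M_1)D'\rangle\ \mathbb E\langle G_iC_i\cdots G_jC_jM_1D\rangle .\end{aligned}\tag{6}$$

Suppose that a linear form on diagonal matrices satisfies
$$\phi(C)=\sum\phi(D')\langle MM'CD\rangle+O(\epsilon\|C\|).$$
Taking $C=A_1,A_2$, and then $C=\Pi_1,\Pi_2$, gives two systems with determinants $1-\delta_n\omega\omega'$ and $1-\omega\omega'$. Hence
$$|\phi(A_i)|\lesssim\epsilon,\qquad\|\phi\|\lesssim\epsilon/|1-\omega\omega'|.\tag{7}$$

For $j=1$, take $\phi(C)=\mathbb E\langle(G-M)C\rangle$. Move $z$ vertically, so that $t=|\operatorname{Im}z|$ decreases from a large constant to $\eta|\operatorname{Im}\zeta|$. The identity $(1-\omega^2)^2=\omega^2(z^2-s_+^2)(z^2-s_+^2+4)$ shows that $|1-\omega^2|\gtrsim\min(1,\sqrt t)$. So (6) and (7) give
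$$\|\phi\|\lesssim\max(1,t^{-1/2})\Big(\|\phi\|^2+\frac{\sqrt t+\|\phi\|}{nt}\Big).$$
Initially $\|\phi\|\lesssim1/t$ is small. By continuity, $\|\phi\|\lesssim1/(nt)$ along the whole path. It follows that $\varrho\lesssim\sqrt\eta$ and that (7) applies with $\epsilon=\sqrt\eta/(n\eta)$.

For $j\ge2$ we use induction. The $\tau_j$ satisfy (6) without error, and $|\tau_j|\lesssim\eta^{3/2-j}$. Subtract the two equations. The first term and the terms with $i<j$ contribute $O(\epsilon)$, where $\epsilon=\sqrt\eta/(n\eta^j)$. In the term $i=j$, the second factor may be replaced by $\langle M_jC_jM_1D\rangle$ at the same cost. Now apply (7) to $C_j\mapsto\mathbb ET_j-\tau_j$, using (4). ∎

**Lemma 2.** *Let $J=\operatorname{Im}G(z)$ and $J'=\operatorname{Im}G(z')$, with $z,z'$ in the upper half plane. Then*
$$\tau(JA_2J'A_2)=(F+o(1))\langle\Pi_2\rangle\operatorname{Im}m_2(z)\operatorname{Im}m_2(z'),\qquad \tau\big((JA_2)^4\big)\lesssim\sqrt\eta .$$

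*Proof.* Define $W_0=I$, $W_1=H^0$ and $W_{t+1}=H^0W_t-\mathcal S[I]W_{t-1}$. This recursion performs inclusion–exclusion over adjacent pairs. Therefore $\tau(W_{t_1}C_1\cdots W_{t_j}C_j)$ is the sum over noncrossing pairings of groups of $t_1,\dots,t_j$ letters with no pair inside a group.

The lower block of $W_{2t}$ is $\pi_t(X^{0T}X^0)$, where $\pi_0=1$, $\pi_1=x-r$ and $\pi_{t+1}=(x-r-r^{-1})\pi_t-\pi_{t-1}$. This Chebyshev recursion gives $|\pi_t|\lesssim t+1$ on the support of the Marchenko–Pastur law of $X^{0T}X^0$. On that support,
$$\frac z{x-z^2}=m_2\sum_t\omega^t\pi_t(x).$$
So under $\tau$ we have $\Pi_2J\Pi_2=\sum_tc_tW_{2t}\Pi_2$, with $c_t=\operatorname{Im}(m_2\omega^t)$. By (4),
$$c_t/c_0\to t+1+t/\sqrt c,\qquad |c_t|\lesssim(t+1)\sqrt\eta,\qquad\sum_tc_t^2\lesssim\eta^{-1/2}.$$

Two groups admit only the nested pairing. Thus $\tau(JA_2J'A_2)=\langle A_2^2\rangle\sum_t\delta_n^tc_tc_t'$, and the first claim follows from (1).

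With four groups of sizes $2t_1,\dots,2t_4$, a pairing is determined by the numbers $n_{ab}$ of pairs joining groups $a$ and $b$, and $n_{13}n_{24}=0$. Say $n_{24}=0$, and put $\nu=n_{12}+n_{23}+n_{34}+n_{41}$. Pairs joining neighboring groups turn the intermediate $A_2$ into $\mathcal S^{n_{ab}}[A_2]$. The powers of $\mathcal S$ are uniformly bounded, so the pairing has weight $O(\delta_n^{\nu/2})$. Moreover $|c_{t_2}c_{t_4}|\lesssim(1+\nu)^2\eta$, and the sum of $|c_{t_1}c_{t_3}|$ over $n_{13}$ is $O(\eta^{-1/2})$. Summing over the four remaining indices proves the second claim. ∎

### 5.2. Proof of Theorem 3(i)

Let $B_\ell$ be the analogue of $B$ for $\ell$ eigenvectors, and let $\eta_\ell=(\ell/n)^{2/3}$. The following lemma contains Theorem 3(i).

**Lemma 3.** *We have $|w|\to0$. For $\ell=k$ and for $\ell=\lfloor n^{3/5}\rfloor$, w.h.p. $\max_{a\le\ell}|s_a-s_+|\le C\eta_\ell$, and*
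$$\frac n{\ell^2}|B_\ell|^2\to F,\qquad\frac n{\ell^2}\sum_a(B_\ell)_{aa}^2\to0,\qquad\operatorname{tr}B_\ell^4=O_P(\sqrt{\eta_\ell}).$$

*Proof.* Write $\eta=\eta_\ell$. We first restore the mean. Integration by parts gives
$$\mathbb EG-M=\mathbb E\,M\mathcal S[G-M]G+O\big(1/(n\eta^2)\big),$$
which has norm $O(\sqrt\eta)$ by Lemma 1. For deterministic real unit vectors $e,e'$, we get $\mathbb E|Ge|^2\lesssim\eta^{-1/2}$. The Poincaré inequality then gives $\operatorname{Var}(e^TGe')\lesssim n^{-1}\eta^{-5/2}\to0$.

Write $H=H^0+U\Sigma U^T$, where $U$ has one unit column in each block and $\Sigma=\|\bar X\|\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The eigenvalues of $\Sigma U^TGU$ are $\pm\|\bar X\|+o_P(1)$. By Woodbury's formula, $\tilde G=(H-z)^{-1}$ differs from $G$ by $O_P(\eta^{-1/2})$ in trace norm, and $|\tilde GU|^2=O_P(\eta^{-1/2})$. Replacing $G$ by $\tilde G$ thus changes $T_j$ by $O_P(\sqrt\eta/(n\eta^j))$.

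At $x=s_++\eta$, (3) gives $|G(x)U|\le3|G(x+i\eta)U|$ w.h.p. By the resolvent identity, the eigenvalues of $\Sigma U^TG(x)U$ are again $\pm\|\bar X\|+o_P(1)$. They lie in $(-1,1)$, so $s_1<s_++\eta$ w.h.p.

Let $(\lambda_a,\chi_a)$ be the eigenpairs of $H$ in decreasing order, and put $\xi_a=(\lambda_a-s_+)/\eta$. Consider the measures
$$\nu_1=\frac1{N\eta^{3/2}}\sum_a\chi_a^T\Pi_2\chi_a\,\delta_{\xi_a},\qquad \nu_2=\frac1{N\eta^3}\sum_{a,b}(\chi_a^TA_2\chi_b)^2\,\delta_{(\xi_a,\xi_b)} .$$
By Lemma 1 and (4), the Poisson integral $\int\operatorname{Im}(\xi-\zeta)^{-1}d\nu_1$ tends to $\kappa\operatorname{Im}\sqrt\zeta$ for a constant $\kappa>0$. This is the Poisson integral of $\nu=\frac\kappa\pi\sqrt{(-\xi)_+}\,d\xi$.

For $\nu_2$, the error $\sqrt\eta/(n\eta^2)$ is $o(\eta)$. In addition, the Poincaré inequality and Lemmas 1 and 2 give
$$\operatorname{Var}\langle JA_2J'A_2\rangle\lesssim n^{-2}\eta^{-4}\,\mathbb E\langle JA_2J'A_2\rangle\lesssim n^{-2}\eta^{-3}=o(\eta^2).$$
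So the double Poisson integral of $\nu_2$ tends to that of $F\nu\otimes\nu$. The Poisson kernels multiplied by $1+\xi^2$ span a dense subspace of $C(\mathbb R\cup\{\infty\})$. Hence $\nu_1\to\nu$ and $\nu_2\to F\nu\otimes\nu$ vaguely.

For $a,b\le\ell$ we have $\chi_a^T\Pi_2\chi_a=1/2$ and $\chi_a^TA_2\chi_b=(B_\ell)_{ab}/2$. As $\xi_1<1$ w.h.p., $\xi_\ell$ tends to the point $\xi_*$ with $\nu[\xi_*,0]=1/2$. Evaluating $\nu_2$ on $[\xi_\ell,1]^2$ and on its diagonal gives the two limits.

Finally, $|w|^2\lesssim\eta^2|\tilde GU|^2\to0$, and Lemmas 1 and 2 give
$$\operatorname{tr}B_\ell^4\lesssim\eta^4\operatorname{tr}(\operatorname{Im}\tilde G\,A_2)^4=O_P\big((n\eta^4+1)\sqrt\eta\big)=O_P(\sqrt\eta).\qquad∎$$

### 5.3. Proof of Theorem 3(ii)

From now on $\ell=\lfloor n^{3/5}\rfloor$. We use that Haar measure on $SO(\ell)$ satisfies a logarithmic Sobolev inequality with constant $O(1/\ell)$, and hence Gaussian concentration [15, Chapter 5].

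**Step 1: approximate rotation invariance.** Let $\mathcal L$ be the density of $X$ with respect to i.i.d. $\mathcal N(0,1/d)$ entries. Then
$$\nabla\log\mathcal L=d(R+\bar X),\qquad R_{ai}=\frac{\Delta_{aa}Y_{ii}}{1+\Delta_{aa}Y_{ii}}X^0_{ai}.$$
Let $O\in SO(\ell)$ act simultaneously on the $\ell$ leading left and right singular vectors. This action preserves the i.i.d. law. Given the orbit and a representative of it, $O$ therefore has a Haar density proportional to $\mathcal L$. Write $O_j$ for its first $j$ columns and $g$ for the density of $O_k$. We claim that
$$(\log g(O_k))_+=o_P(n).\tag{8}$$

Let $\hat R$ be the symmetric matrix with off-diagonal block $R+\bar X$. The derivative of $\log\mathcal L$ along the rotation in the plane $(a,b)$ is $\pm2d(s_a-s_b)\chi_a^T\hat R\chi_b$. Rotations with $a,b>k$ leave $g$ unchanged.

Restrict to orbits satisfying both bounds on $s$ in Lemma 3. The logarithmic Sobolev inequality and the convexity of Fisher information bound the mean relative entropy of $g$ by a constant times
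$$\frac{n^2\eta_\ell^2}\ell\,\eta_k\eta_\ell\ \mathbb E\operatorname{tr}(J\hat RJ'\hat R),\tag{9}$$
where now $J=\operatorname{Im}\tilde G(s_++i\eta_k)$ and $J'=\operatorname{Im}\tilde G(s_++i\eta_\ell)$.

The trace is a nonnegative quadratic form in $\hat R$, so we may treat $\bar X$ and $R$ separately. The contribution of $\bar X$ is $O(1/(\eta_k\eta_\ell))=O(n^{3/5})$. For $R$ we integrate by parts twice.

- Contracting the two factors $R$ with each other gives at most $Cn^{-1}\mathbb E[\operatorname{tr}J\operatorname{tr}J']\lesssim n\sqrt{\eta_k\eta_\ell}\asymp n^{7/10}$. Here we use Lemma 1 and the fact that $\tilde G-G$ always has trace norm $O(1/\eta)$.
- Since $\mathbb ER_{ai}X^0_{ai}=\Delta_{aa}Y_{ii}/d$, every other term is $d^{-2}$ times a product of traces. These contain four resolvents in total, each followed by $A_1$ or $A_2$. A trace with one resolvent is $O(n^{2/3})$ in $L^4$, by Lemma 1 and Gaussian concentration. A trace with $j\ge2$ resolvents is $O(n^{1/2+j/3})$ in $L^2$, as in (5). By Hölder's inequality these terms are $O(n^{2/3})$.

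So (9) is $O(n^{29/30})$, which proves (8). In particular, events concerning $O_k$ whose Haar probability is exponentially small in $n$ have true probability $o(1)$.

**Step 2: small cells.** Partition the frames into cells by rounding the entries of $(B,w)$ to a grid of mesh $\varpi=n^{-10}$. Fix a small $\epsilon>0$ and put $\sigma^2=F/n$. We construct an event $\mathcal G$, holding w.h.p., such that every cell $\mathcal C$ satisfies
$$\mathbb P(V\in\mathcal C,\ \mathcal G\mid s)\le\Lambda:=\Big(\frac{\varpi^2}{2\pi e\sigma^2}\Big)^{k^2/4}e^{C\epsilon n}.\tag{10}$$

On an orbit, $B_\ell=O^T\mathsf BO$ for a fixed $\mathsf B$. By Lemma 3 we may assume $|\mathsf B|^2\sim\sigma^2\ell^2$ and $\operatorname{tr}\mathsf B^4\le n^{-2/15}\log n$. Obtain $\mathsf B'$ by setting to zero the eigenvalues of modulus above $n^{-1/6}\log n$. Then $\lambda^2:=|\mathsf B'|^2/\ell\sim\sigma^2\ell$.

Let $h(O)$ be the Euclidean distance from the vector of singular values of $\mathsf B'O_k/\lambda$ to $(1,\dots,1)$. It is $\|\mathsf B'\|/\lambda$-Lipschitz. Under Haar measure,
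$$\mathbb Eh^2\le\mathbb E\big|\lambda^{-2}O_k^T\mathsf B'^2O_k-I\big|^2\lesssim\frac{k^2\operatorname{tr}\mathsf B^4}{\ell^2\lambda^4}\lesssim n^{7/15}\log n .$$
By concentration, $h^2\lesssim n^{7/15}\log^2n$ outside a set of Haar measure $e^{-n}$. Also, $|B|=O(1)$ w.h.p., so only $O(n^{2/5})$ singular values of $B$ exceed $\epsilon\lambda$.

Put $N_j=(I-O_jO_j^T)\mathsf BO_j$ and $k'=\lceil n^{0.49}\rceil$. Since $N_k=\mathsf BO_k-O_kB$ and $\mathsf B^2\succeq\mathsf B'^2$, w.h.p. all but $k'$ singular values of $N_k$ exceed $(1-2\epsilon)\sigma\sqrt\ell$. The matrix $N_j^TN_j$ dominates a principal submatrix of $N_k^TN_k$. By interlacing, each $N_j$ then has at least $r_j=(j-k')_+$ singular values above this level. Call such an $N_j$ good.

The part of column $j+1$ of $B$ above the diagonal is $b_j=N_j^To_{j+1}$, where $o_{j+1}$ is column $j+1$ of $O$. Let $\theta_j\in\mathbb R^{r_j}$ be the coordinates of $o_{j+1}$ along the $r_j$ leading left singular vectors of $N_j$, chosen orthogonal to $O_j$. Under Haar measure, $\theta_j$ is independent of $O_j$. As a projection of a uniform unit vector of $\mathbb R^{\ell-j}$, it has density at most
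$$(\ell/2\pi)^{r_j/2}e^{-(\ell/2-k)|\theta|^2}.$$
Writing a Gaussian vector in polar form and applying Jensen's inequality gives $\mathbb Ee^{-t\ell|\theta_j|^2}\le(1+2t)^{-r_j/2}$ for $t>0$. Hence
$$\ell\sum_{j<k}|\theta_j|^2\ge(1-\epsilon)k^2/2\tag{11}$$
outside a set of exponentially small Haar measure.

Let $\mathcal G$ be the event that all $N_j$ are good, that (11) holds, and that $g\le e^{\epsilon n}$. An $r_j$-dimensional projection of a cube of side $\varpi$ in $\mathbb R^j$ has volume at most $\binom j{r_j}\varpi^{r_j}$. So, for good $N_j$ and any such cube,
$$\mathbb E_{\rm Haar}\Big[1_{b_j\in\text{cube}}\ e^{(\ell/2-k)|\theta_j|^2}\,\Big|\,O_j\Big]\le k^{k'}\Big(\frac{\varpi}{(1-2\epsilon)\sigma\sqrt{2\pi}}\Big)^{r_j}.$$
Multiply over $j$ and use (11). Since $\sum r_j=k^2/2-O(kk')$ and $kk'\log n=o(n)$, we obtain (10).

Each cell whose probability given $s$ exceeds $2\Lambda$ has at least half of its mass outside $\mathcal G$. Therefore, w.h.p., the cell containing $V$ has conditional probability at most $2\Lambda$.

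**Step 3: from cells to densities.** The two $n'\times k$ blocks of $V$ have Gram matrices $S_\pm=(I-ww^T\pm B)/2$. Under $Q$, the Wishart density shows that $(B,w)$ has density proportional to
$$\big[\det(2S_+)\det(2S_-)\big]^{(n'-k-1)/2}\quad\text{on }\{S_\pm\succ0\}.$$
This function is at most $\exp(-\frac{n'-k-1}2|B|^2)$, so its integral is at most $(2\pi/n)^{k^2/4}e^{o(n)}$. By part (i), it equals $e^{-Fk^2/4+o_P(n)}$ on the cell $\mathcal C$ of $V$. Thus
$$Q(\mathcal C)\ge\Big(\frac{\varpi^2n}{2\pi}\Big)^{k^2/4}e^{-Fk^2/4-o_P(n)}.\tag{12}$$

For two frames in one cell, the matrices $S_\pm^{1/2}$ differ by $O(\sqrt{k\varpi})$ in norm. By polar decomposition, one frame is mapped to the other by an element of $O(n')\times O(n')$, followed by a rotation $\Gamma$ with $\|\Gamma-I\|\lesssim n^{-4}$. The first map preserves $\mathsf p$. For bounded $s_1$, the second changes $\log\mathcal L$, and hence $\log\mathsf p$, by $O(n^2\|\Gamma-I\|)=o(1)$.

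So $\mathsf p(V)\le4\Lambda/Q(\mathcal C)$ w.h.p. By (10) and (12), this is at most $\exp(\frac{k^2}4(\beta-\log F)+C\epsilon n+o_P(n))$. As $\epsilon$ is arbitrary, (ii) follows. ∎

### 5.4. Proof of Theorem 2

Let $\mathbb S$ be the space of traceless symmetric $k\times k$ matrices. Its dimension is $(\gamma+o(1))n$, and $SO(k)$ acts irreducibly on it by conjugation. Define
$$\varphi(z)=\big(zz^T-\tfrac1k|z|^2I\big)/\sqrt2\in\mathbb S .$$

**Lemma 4.** *Let $z_i=\sqrt n\,Tv_i+a$, where $T$ and $a$ may be random, $\|T-I\|+|a|\to0$, and $|T-I|\le C$ w.h.p. Let $\Xi$ have rows $\varphi(z_i)$, and let $\mathsf b=\Xi^Ty/n\in\mathbb S$. Then*
$$|\mathsf b|^2\to\gamma F,\qquad\|\mathsf b\|\to0,\qquad\|\Xi\|\le C'\sqrt n\ \text{ w.h.p.}$$
*Suppose also that $\gamma\beta^2>1$, and let $\mathcal I$ be a deterministic set of $n-o(n)$ indices. The empirical covariance of $(\varphi(z_i))_{i\in\mathcal I}$ has top eigenvalue tending to $F(\gamma+1/\beta)$. The corresponding unit eigenvector $e_{\mathcal I}$ satisfies $\langle e_{\mathcal I},\mathsf b\rangle^2\to F(\gamma-\beta^{-2})$.*

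*Proof.* Direct expansion gives $|\mathsf b-\mathsf b_0|\to0$, where $\mathsf b_0$ is the traceless part of $B/\sqrt2$. The claims on $\mathsf b$ follow from Theorem 3(i).

Let $g_i\in\mathbb R^k$ be i.i.d. standard Gaussian vectors, and let $\Psi$ have rows $\varphi(g_i)$. The off-diagonal coordinates of $\varphi(g_i)$ are $(g_{ia}g_{ib})_{a<b}$. Their sample covariance has the Marchenko–Pastur limit $\nu_\gamma$ of ratio $\gamma$ [16], and its norm tends to $(1+\sqrt\gamma)^2$ [17, Theorem 1.2 and (2.6)].

Both facts extend to $\Psi^T\Psi/n$. Indeed, there are only $k-1$ further coordinates. By invariance and irreducibility, the top eigenvector has expected squared mass $(k-1)/\dim\mathbb S\to0$ on them.

By invariance under $O(n')\times O(n')$, we can realize $V$ as follows, with the $g_i$ independent of $(y,B,w)$. In each class, center the $g_i$, orthonormalize the resulting matrix by polar decomposition, multiply it by $S_\pm^{1/2}$, and add $\pm w/\sqrt n$ to every row. In class $\pm$ we then have $z_i=T_\pm g_i+a_\pm$, with $\|T_\pm-I\|+|a_\pm|\to0$.

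For a unit $\Theta\in\mathbb S$, the difference $z_i^T\Theta z_i-g_i^T\Theta g_i$ equals $g_i^T\Theta_\pm g_i+l_\pm^Tg_i$ plus a class constant. Here $|\Theta_\pm|+|l_\pm|\to0$ uniformly in $\Theta$. The matrices with rows $\varphi(g_i)$, $(|g_i|^2-k)/\sqrt k$ and $g_i$ all have norm $O_P(\sqrt n)$. So, after centering within classes, $\Xi$ and $\Psi$ differ by $o_P(\sqrt n)$ in norm.

The class means of $\Xi$ are bounded w.h.p., which gives the bound on $\|\Xi\|$. Restricting to $\mathcal I$ therefore changes these means by $o_P(1)$. The empirical covariance is thus
$$\Sigma_0+\mathsf b_0\otimes\mathsf b_0+o_P(1),$$
where $\Sigma_0$ is the within-class covariance of $(\varphi(g_i))_{i\in\mathcal I}$.

Given $y$, the matrix $\Sigma_0$ is independent of $\mathsf b_0$ and its law is $SO(k)$-invariant. So we may conjugate $\mathsf b_0$ by an independent Haar rotation. Irreducibility and concentration on $SO(k)$ then give, for $x>(1+\sqrt\gamma)^2$,
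$$\langle\mathsf b_0,(x-\Sigma_0)^{-1}\mathsf b_0\rangle\to\gamma F\,m(x),\qquad m(x)=\int\frac{\nu_\gamma(dt)}{x-t},$$
and likewise for the derivative.

We finish as in [18]. The inverse of $m$ is $x=1/m+1/(1-\gamma m)$, for $0<m<1/(\gamma+\sqrt\gamma)$. When $\gamma\beta^2>1$, the eigenvalue equation $\gamma Fm(x)=1$ has the isolated root $x=F(\gamma+1/\beta)$. The squared overlap tends to $-1/(\gamma Fm'(x))=F(\gamma-\beta^{-2})$. ∎

Now take $z_i=\sqrt n\,v_i$ and $\mathcal I=\{1,\dots,n\}$. Then $\Xi^T\mathbb 1=0$ and $\Xi\Xi^T=n^2K/2$. Hence $\hat u=\Xi e_{\mathcal I}/|\Xi e_{\mathcal I}|$, and $(\hat u^Ty)^2/n\to(\gamma-\beta^{-2})/(\gamma+1/\beta)=\alpha$. ∎

### 5.5. Proof of Theorem 1

**Step 1: the rows are almost conditionally independent.** Let $\mathcal W$ be a $k\times k$ Wishart matrix with $n-1$ degrees of freedom and let $g_0\sim\mathcal N(0,I_k)$, both independent of everything else. Put
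$$Z=V\mathcal W^{1/2}+n^{-1/2}\mathbb 1g_0^T .$$
Observing $Z$ is equivalent to observing $V$. Its rows $z_i$ satisfy the hypotheses of Lemma 4, and they would be i.i.d. standard Gaussian if $V$ had law $Q$.

Let $P_0$ be the law of a uniform sign and an independent standard Gaussian vector. We condition on a permutation-invariant event of probability $1-o(1)$, which changes errors by $o(1)$. By Theorem 3(ii) and Lemma 4, we may then assume that, surely:

- the density of $(s,y,Z)$ with respect to the product of the original law of $s$ and $P_0^{\otimes n}$ is at most $\exp(\frac{\gamma n}2(\beta-\log F)+o(n))$;
- $|\mathsf b|^2=\gamma F+o(1)$, $\|\mathsf b\|=o(1)$ and $\|\Xi\|\lesssim\sqrt n$.

For $\Theta\in\mathbb S$ of small spectral norm, let $P_\Theta$ have density
$$\det(I-\sqrt2\,y\Theta)^{1/2}\,e^{y\langle\Theta,\varphi(z)\rangle}$$
with respect to $P_0$. For other $\Theta$, set $P_\Theta=P_0$. If $|\Theta|$ is bounded and $\|\Theta\|\to0$, the determinant factor is $e^{-|\Theta|^2/2+o(1)}$. For such $\Theta$ and $\Theta'$,
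$$\int\frac{dP_\Theta}{dP_0}\frac{dP_{\Theta'}}{dP_0}dP_0=e^{\langle\Theta,\Theta'\rangle+o(1)},\qquad\int e^{y\langle\Theta',\varphi(z)\rangle}dP_\Theta=e^{\langle\Theta,\Theta'\rangle+|\Theta'|^2/2+o(1)}.\tag{13}$$

We introduce the latent variable
$$\Theta=\frac\beta F\,\mathsf b+\sqrt{\frac\beta{Fn}}\ \Gamma .$$
Here $\Gamma$ is an independent standard Gaussian element of $\mathbb S$, conditioned on the event $\|\Gamma\|\le3\sqrt k$, $|\Gamma|^2=(\gamma+o(1))n$, which holds w.h.p. Then $|\Theta|$ is bounded, $\|\Theta\|=o(1)$, and both $|\Theta|^2$ and $\langle\Theta,\mathsf b\rangle$ tend to $\gamma\beta$.

Compare the law of $(s,\Theta,y,Z)$ with the model in which $\Theta\sim\mathcal N(0,\frac\beta nI)$ is independent of $s$ and the pairs $\rho_i=(y_i,z_i)$ are i.i.d. with law $P_\Theta$. The relative entropy $\kappa_n$ of the first law with respect to the second is at most
$$\frac{\gamma n}2(\beta-\log F)+\mathbb E\Big[\frac{\gamma n}2\log F-\frac{|\Gamma|^2}2+\frac{n|\Theta|^2}{2\beta}-n\langle\Theta,\mathsf b\rangle+\frac{n|\Theta|^2}2\Big]+o(n).$$
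The terms of order $n$ cancel, so $\kappa_n=o(n)$.

Let $a_t$ be the mean relative entropy, with respect to $P_\Theta$, of $\rho_t$ given $(s,\Theta,\rho_{<t})$. The chain rule gives $\sum a_t\le\kappa_n$. By exchangeability and convexity, $a_t$ is nondecreasing. Hence
$$a_t\to0\quad\text{whenever } n-t\gg\kappa_n.\tag{14}$$

**Step 2: the scalar equation.** Choose $n_1,n_2\to\infty$, both $o(n)$, with $n_2\gg\kappa_n$. For $n_1\le j<2n_1$ and $n-2n_2<t\le n-n_2$, put
$$\mathcal F_{j,t}=\sigma(s,y_{\le j},z_{\le t}),\qquad\Theta_{j,t}=\mathbb E[\Theta\mid\mathcal F_{j,t}].$$
We claim that, on average over $(j,t)$,
$$\mathbb E\|\operatorname{Cov}(\Theta\mid\mathcal F_{j,t-1})\|+\mathbb E|\Theta_{j,t}-\Theta_{j,t-1}|^2\to0.\tag{15}$$
The second term is a squared increment of a bounded martingale. For the first, revealing $y_{j+1}$ lowers the mean conditional variance of $y_{t-1}$ by at least $\mathbb E\operatorname{Cov}(y_{j+1},y_{t-1}\mid\mathcal F_{j,t-1})^2$. These quantities therefore sum to at most one over $j$. By exchangeability, the conditional covariance matrix of $y_{<t}$ has Frobenius norm $o(n)$ on average. Since $\|\Xi\|\lesssim\sqrt n$, any $o(n)$ rows contribute $o(1)$ to $\mathsf b$, and (15) follows.

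Fix any sequence $(j,t)$ satisfying (15). Write $\hat\Theta=\Theta_{j,t-1}$ and $q=|\hat\Theta|^2$. For two independent posterior draws $\Theta$ and $\Theta'$, both $\langle\Theta,\Theta'\rangle$ and $\langle\Theta,\hat\Theta\rangle$ equal $q+o_P(1)$. By (13), the posterior average of $P_\Theta$ is close to $P_{\hat\Theta}$ in $L^2(P_0)$. With (14) and Pinsker's inequality, this gives
$$\mathbb E\,d_{\rm TV}\big(\text{law}(\rho_t\mid\mathcal F_{j,t-1}),\,P_{\hat\Theta}\big)\to0.\tag{16}$$

Let $\bar y_i=\mathbb E[y_i\mid\mathcal F_{j,t}]$. By (16), $\bar y_t=\tanh\langle\hat\Theta,\varphi(z_t)\rangle+o_P(1)$. By (13) and (14), the pair
$$y_t\big(\langle\Theta,\varphi(z_t)\rangle,\ \langle\hat\Theta,\varphi(z_t)\rangle\big)$$
is asymptotically Gaussian given $(\Theta,\hat\Theta)$, with mean $(\gamma\beta,q)$ and covariance $\left(\begin{smallmatrix}\gamma\beta&q\\q&q\end{smallmatrix}\right)$. In particular, the Bayes error for $y_t$ given $\mathcal F_{j,t}$ is
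$$\mathbb E\,\Phi(-\sqrt q)+o(1).\tag{17}$$

Next, $\Theta_{j,t}=\frac\beta{Fn}\sum_{j<i\le t}\bar y_i\varphi(z_i)+o(1)$. Let $h$ be bounded and Lipschitz. Take the inner product of this identity with $h(|\Theta_{j,t}|^2)\Theta$, and use exchangeability and (15). This yields
$$\mathbb E[h(q)q]=\frac\beta F\,\mathbb E\big[h(q)\,\bar y_t\langle\Theta,\varphi(z_t)\rangle\big]+o(1).$$
The integrand is uniformly integrable, because $\mathbb E\langle\Theta,\varphi(z_t)\rangle^2=\mathbb E|\Xi\Theta|^2/n=O(1)$. Gaussian integration by parts now gives
$$\mathbb E\Big[h(q)\Big(q-\frac\beta F\big(\gamma\beta\psi(q)+q(1-\psi(q))\big)\Big)\Big]\to0 .$$
So every limit law of $q$ is supported on the solutions of $q(1+\beta\psi(q))=\gamma\beta^2\psi(q)$, that is, on $\{0,q_*\}$.

If $\gamma\beta^2>1$, take $\mathcal I=\{1,\dots,t-1\}$. By Lemma 4, $|\langle e_{\mathcal I},\Theta\rangle|$ has a positive limit. By (15), $\langle e_{\mathcal I},\Theta-\hat\Theta\rangle\to0$. This excludes the value $0$. In all cases, therefore, $q\to q_*$.

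**Step 3: lower bound.** Take $n_2\ll n_1$. The conditional mutual information satisfies
$$I(y_{\le2n_1};z_{>t}\mid s,z_{\le t})\le\sum_{i>t}\Big(a_i+\mathbb E\log\frac{dP_\Theta}{dP_0}(\rho_i)\Big)\le\kappa_n+O(n_2)=o(n_1).$$
By the chain rule, we can choose $(j,t)$ satisfying (15) and $I(y_{j+1};z_{>t}\mid\mathcal F_{j,t})\to0$. By (17) and exchangeability, the Bayes error for $y_{j+1}$ given $\mathcal F_{j,n}$ tends to $\Phi(-\sqrt{q_*})$.

Given any estimator $\hat y$, symmetrize it by a random permutation of the rows. Then choose its global sign to agree with the majority of $y_1,\dots,y_j$. Since $j\to\infty$ and $j=o(n)$, the result misclassifies $y_{j+1}$ with probability equal to the mean clustering error of $\hat y$, up to $o(1)$. Thus $\liminf P_{\rm err}(k)\ge\Phi(-\sqrt{q_*})$.

**Step 4: upper bound.** We may assume $q_*>0$. Take $n_1\ll n_2$. Since $\sum_tI(y_{\le j};z_t\mid s,z_{<t})\le j\log2$, we can choose $(j,t)$ satisfying (15) and $I(y_{\le j};z_t\mid s,z_{<t})\to0$.

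Draw substitute labels from the law of $y_{\le j}$ given $(s,z_{<t})$. Let $\tilde\Theta$ be the value of $\hat\Theta$ computed from them, so that $\tilde\Theta$ uses no true label. By (16), the $z$-marginals of $P_{\hat\Theta}$ and $P_{\tilde\Theta}$ are both close in total variation to the law of $z_t$ given $(s,z_{<t})$. Their densities are bounded in $L^4(P_0)$, so they are also close in $L^2(P_0)$. By (13),
$$\cosh|\hat\Theta|^2+\cosh|\tilde\Theta|^2-2\cosh\langle\hat\Theta,\tilde\Theta\rangle\to0 .$$
Both squared norms tend to $q_*$. Hence $\tilde\Theta=\varsigma\hat\Theta+o_P(1)$, where $\varsigma=\operatorname{sgn}\langle\tilde\Theta,\Theta\rangle$.

For each $i$, apply this rule to a fixed list of $t-1$ rows other than row $i$. Call the result $\tilde\Theta_i$, with unknown sign $\varsigma_i$. By (13), (14) and exchangeability,
$$\mathbb P\big(\varsigma_i\operatorname{sgn}\langle\tilde\Theta_i,\varphi(z_i)\rangle\ne y_i\big)\to\Phi(-\sqrt{q_*}).$$

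It remains to align the signs. Let $\mathcal I$ be the intersection of the lists used for $i$ and for $1$. It has $n-o(n)$ elements. By (15), $\langle e_{\mathcal I},\tilde\Theta_i\rangle=\varsigma_i\langle e_{\mathcal I},\Theta\rangle+o_P(1)$, and the same holds with $1$ in place of $i$. By Lemma 4, the observable sign
$$\hat\varsigma_i=\operatorname{sgn}\big(\langle e_{\mathcal I},\tilde\Theta_i\rangle\langle e_{\mathcal I},\tilde\Theta_1\rangle\big)$$
equals $\varsigma_i\varsigma_1$ w.h.p. This holds along any sequence of indices $i$, hence uniformly in $i$.

The estimator $\hat y_i=\hat\varsigma_i\operatorname{sgn}\langle\tilde\Theta_i,\varphi(z_i)\rangle$ therefore differs from $\varsigma_1y$ on an expected fraction $\Phi(-\sqrt{q_*})+o(1)$ of the samples. ∎

## 6. CONCLUSIONS

For covariances $I\pm\Delta$, the leading eigenvectors of the Laplacian can support accurate clustering although no eigenvalue is isolated and their span is not aligned with the classes. We found the optimal error for every embedding dimension, and a spectral method that works down to the threshold $k=\sqrt{2n}/\beta$. The proofs use Gaussian data, two balanced classes and an affine kernel. They do not cover nonlinear kernels, and they leave open whether the error of Theorem 1 is attainable in polynomial time.
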